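# A short convergence proof for two alternate direction iterative methods for generalized saddle point systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Luo, Cui and Zhang introduced two alternate direction iterative (ADI) methods for saddle point systems with a constraint matrix of full row rank and a leading block $\operatorname{diag}(A_1,A_2)$, where $A_1$ and $A_2$ have positive definite symmetric parts. Their main theorem states that both methods converge for $0<\alpha\le 2\delta$, where $\alpha$ is the iteration parameter and $\delta$ is the smallest eigenvalue of these symmetric parts. We give a short, self-contained proof that treats the two methods together and includes the endpoint $\alpha=2\delta$. It uses one difference of squares and a comparison of block rows. Under the same assumptions on the matrix, we also show that the first method converges for every $\alpha>0$, whereas for the second the bound $2\delta$ cannot be enlarged uniformly over this class of systems.

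**MSC:** 65F10

**Keywords:** Alternate direction iteration; Saddle point system; Dimensional splitting; Spectral radius

## 1 Introduction

We are concerned with the real saddle point system

$$
\mathscr Az=b,\qquad 
\mathscr A=\begin{bmatrix}A_1&0&B_1^T\\0&A_2&B_2^T\\-B_1&-B_2&0\end{bmatrix},\tag{1}
$$

where $A_i\in\mathbb R^{n_i\times n_i}$ and $B_i\in\mathbb R^{m\times n_i}$. The following assumptions are in force throughout:

- $H_i=(A_i+A_i^T)/2$ is positive definite for $i=1,2$;
- $B=[B_1,B_2]$ has rank $m$.

We put $\delta=\min\{\lambda_{\min}(H_1),\lambda_{\min}(H_2)\}$.

Such systems occur in discretizations of two-dimensional incompressible flow. Benzi and Guo [1] solved them by an iteration of Peaceman–Rachford type [2], based on the dimensional splitting $\mathscr A=\mathscr A_1+\mathscr A_2$ with

$$
\mathscr A_1=\begin{bmatrix}A_1&0&B_1^T\\0&0&0\\-B_1&0&0\end{bmatrix},\qquad
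\mathscr A_2=\begin{bmatrix}0&0&0\\0&A_2&B_2^T\\0&-B_2&0\end{bmatrix}.\tag{2}
$$

Luo, Cui and Zhang [3] replaced the scalar shift in that iteration by two singular diagonal matrices. They applied the resulting scheme both to (2) and to the splitting $\mathscr A=\mathscr B_1+\mathscr B_2$ with

$$
\mathscr B_1=\begin{bmatrix}A_1&0&0\\0&0&B_2^T\\0&-B_2&0\end{bmatrix},\qquad
\mathscr B_2=\begin{bmatrix}0&0&B_1^T\\0&A_2&0\\-B_1&0&0\end{bmatrix}.\tag{3}
$$

Their main result [3, Theorem 2] is that both methods converge when the parameter satisfies $0<\alpha\le2\delta$.

Their proof, the only one we know of, first bounds the spectral radius by one through three lemmas. It then excludes equality by way of the equality case of the Cauchy–Schwarz inequality, two auxiliary eigenvalue problems, an expanded product of block matrices and a trigonometric computation. The nonsingularity of $\mathscr A$ is quoted, and the second method is left to analogy.

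In this paper we work directly with an eigenvector and its half-step. A difference of squares shows that, for an eigenvalue of modulus at least one, each of these vectors has a zero block. The two methods then give the same equations in their first two block rows, and these force the remaining blocks to vanish.

The ingredients have precedents. The difference of squares is the computation behind Kellogg's lemma [4], and our Lemma 1 is [3, Lemma 3] with a remainder term retained. Excluding unimodular eigenvalues by finding zero blocks is the strategy of Benzi and Golub [5], also followed in [1, 3]. Masoudi and Salkuyeh [6, Theorem 3.1] estimate an eigenvalue at both the eigenvector and its half-step for general positive semidefinite splittings. Their estimate gives $\rho\le1$, and they show that equality can occur in that generality. Our contribution is the short passage to strict inequality for (2) and (3) together. None of the cited results is used in the proofs.

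Section 2 recalls the methods. Section 3 proves the theorem of [3] and then removes the restriction on $\alpha$ for the first method. Section 4 shows by an example that it cannot be removed for the second, and Section 5 concludes.

## 2 The ADI schemes

For $\alpha>0$ let

$$
\mathscr D_1=\operatorname{diag}\bigl(0,\ \alpha I_{n_2},\ \tfrac\alpha2I_m\bigr),\qquad
\mathscr D_2=\operatorname{diag}\bigl(\alpha I_{n_1},\ 0,\ \tfrac\alpha2I_m\bigr),
$$

so that $\mathscr D_1+\mathscr D_2=\alpha I$. Let $(\mathscr C_1,\mathscr C_2)$ stand for either $(\mathscr A_1,\mathscr A_2)$ or $(\mathscr B_1,\mathscr B_2)$. The methods of [3] are

$$
\begin{cases}
(\mathscr D_1+\mathscr C_1)z^{(k+1/2)}=(\mathscr D_1-\mathscr C_2)z^{(k)}+b,\\
(\mathscr D_2+\mathscr C_2)z^{(k+1)}=(\mathscr D_2-\mathscr C_1)z^{(k+1/2)}+b.
\end{cases}\tag{4}
$$

For either splitting, the symmetric parts of $\mathscr C_1$ and $\mathscr C_2$ are $\operatorname{diag}(H_1,0,0)$ and $\operatorname{diag}(0,H_2,0)$. Hence $\mathscr D_i+\mathscr C_i$ has positive definite symmetric part and is invertible. The iteration matrix is

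$$
(\mathscr D_2+\mathscr C_2)^{-1}(\mathscr D_2-\mathscr C_1)(\mathscr D_1+\mathscr C_1)^{-1}(\mathscr D_1-\mathscr C_2).\tag{5}
$$

It is denoted by $\mathscr L$ for splitting (2) and by $\mathscr T$ for splitting (3).

A complex vector $u\ne0$ is an eigenvector of (5) with eigenvalue $\lambda$ exactly when there is a vector $v$, its half-step, such that

$$
(\mathscr D_1+\mathscr C_1)v=(\mathscr D_1-\mathscr C_2)u,\qquad
\lambda(\mathscr D_2+\mathscr C_2)u=(\mathscr D_2-\mathscr C_1)v.\tag{6}
$$

We partition column vectors as $w=(w_1,w_2,w_3)$ in accordance with (1), and write $\|\cdot\|$ for the Euclidean norm.

## 3 Convergence of the ADI schemes

One lemma is needed.

**Lemma 1** *Let $0<\alpha\le2\delta$ and $\{i,j\}=\{1,2\}$. For either splitting and every complex vector $w$,*

$$
\|(\mathscr D_j-\mathscr C_i)w\|^2\le\|(\mathscr D_i+\mathscr C_i)w\|^2-\alpha^2\|w_j\|^2 .
$$

*Proof* The vectors $p=(\mathscr D_i+\mathscr C_i)w$ and $q=(\mathscr D_j-\mathscr C_i)w$ have sum $\alpha w$. Therefore

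$$
\begin{aligned}
\|p\|^2-\|q\|^2=\operatorname{Re}\,(p+q)^*(p-q)
&=\alpha\operatorname{Re}\,w^*(2\mathscr C_i+\mathscr D_i-\mathscr D_j)w\\
&=\alpha\,w_i^*(2H_i-\alpha I)w_i+\alpha^2\|w_j\|^2 ,
\end{aligned}
$$

and $2H_i-\alpha I$ is positive semidefinite. ∎

**Theorem 1** ([3, Theorem 2]) *Let $H_1,H_2$ be positive definite and $\operatorname{rank}B=m$. If $0<\alpha\le2\delta$, then $\rho(\mathscr L)<1$ and $\rho(\mathscr T)<1$.*

*Proof* Suppose that (6) holds with $|\lambda|\ge1$. We show that $u=0$. Using the two equations in (6), each followed by Lemma 1, we get

$$
\begin{aligned}
\|(\mathscr D_2+\mathscr C_2)u\|^2
&\le\|(\mathscr D_2-\mathscr C_1)v\|^2\\
&\le\|(\mathscr D_1+\mathscr C_1)v\|^2-\alpha^2\|v_2\|^2\\
&=\|(\mathscr D_1-\mathscr C_2)u\|^2-\alpha^2\|v_2\|^2\\
&\le\|(\mathscr D_2+\mathscr C_2)u\|^2-\alpha^2\|u_1\|^2-\alpha^2\|v_2\|^2 .
\end{aligned}
$$

Thus $u_1=0$ and $v_2=0$, and (6) becomes

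$$
\begin{aligned}
\mathscr C_1v+\mathscr C_2u&=\bigl(0,\ \alpha u_2,\ \tfrac\alpha2(u_3-v_3)\bigr),\\
\mathscr C_1v+\lambda\mathscr C_2u&=\bigl(\alpha v_1,\ 0,\ \tfrac\alpha2(v_3-\lambda u_3)\bigr).
\end{aligned}\tag{7}
$$

Put $r=A_1v_1+B_1^Tv_3$ and $s=A_2u_2+B_2^Tu_3$. For both splittings, the first two block rows of (7) read

$$
(r,s)=(0,\alpha u_2),\qquad (r,\lambda s)=(\alpha v_1,0).\tag{8}
$$

For splitting (2) this is immediate. For splitting (3) we have

$$
\mathscr C_1v=(A_1v_1,\ B_2^Tv_3,\ 0),\qquad \mathscr C_2u=(B_1^Tu_3,\ A_2u_2,\ 0).
$$

The third block rows of (7) then give $u_3=v_3=\lambda u_3$, and substituting this into the first two gives (8).

Since $\lambda\neq0$, (8) yields $r=0$, $s=0$, $v_1=0$ and $u_2=0$. The third block row of the first equation in (7) now gives $v_3=u_3$. So $r=0$ and $s=0$ say that $B^Tu_3=0$. As $B$ has full row rank, $u_3=0$, and hence $u=0$. ∎

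*Remark 1* The nonsingularity of $\mathscr A$ follows from the proof: if $\mathscr Az=0$, then $u=v=z$ satisfies (6) with $\lambda=1$, so $z=0$. The solution of (1) is fixed by both half-steps of (4), and therefore, for $0<\alpha\le2\delta$, both methods converge to it from every initial vector. The norm bounds of [3, Theorem 1] follow from Lemma 1 on dropping its last term.

This completes the proof of the main theorem of [3]. The rest of the paper examines the restriction on $\alpha$. For splitting (2), the same difference of squares can be applied to the third block row alone, and the restriction disappears.

**Theorem 2** *Let $H_1,H_2$ be positive definite and $\operatorname{rank}B=m$. Then $\rho(\mathscr L)<1$ for every $\alpha>0$.*

*Proof* Suppose that (6) holds for splitting (2) with $|\lambda|\ge1$. Define $r$ and $s$ as above, and put $\beta=\alpha/2$. The first two block rows of (6) are

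$$
(r,s)=\bigl(0,\alpha(u_2-v_2)\bigr),\qquad (r,\lambda s)=\bigl(\alpha(v_1-\lambda u_1),0\bigr).
$$

Hence $r=0$, $s=0$ and $v_1=\lambda u_1$. The third block rows are

$$
\beta v_3-B_1v_1=\beta u_3+B_2u_2,\qquad
\lambda(\beta u_3-B_2u_2)=\beta v_3+B_1v_1.\tag{9}
$$

Taking squared norms in (9), and then using $r=0$ and $s=0$, we obtain

$$
\begin{aligned}
0\le(|\lambda|^2-1)\|\beta u_3-B_2u_2\|^2
&=4\beta\operatorname{Re}\,(v_3^*B_1v_1+u_3^*B_2u_2)\\
&=-4\beta\,(v_1^*H_1v_1+u_2^*H_2u_2).
\end{aligned}
$$

Thus $v_1=0$ and $u_2=0$. It follows that $u_1=0$ and, by (9), that $v_3=u_3$. As before, $B^Tu_3=0$, so $u=0$. ∎

*Remark 2* Eliminating $v_1$ and $u_2$ turns (9) into the eigenvalue equations of the Peaceman–Rachford iteration for the Schur complement $B_1A_1^{-1}B_1^T+B_2A_2^{-1}B_2^T$. This dual viewpoint is classical for multiplier methods [7].

## 4 An example

The analogue of Theorem 2 fails for the second method.

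**Example 1** Fix $\delta>0$ and $\alpha>2\delta$. Take $n_1=n_2=m=1$, $A_1=A_2=\delta$, $B_1=t>0$ and $B_2=0$, so that both standing assumptions hold. For splitting (3), the second rows of (6) are satisfied by $u_2=v_2=0$. The first equation in (6) gives $v_1=-tu_3/\delta$ and $v_3=u_3+2tu_1/\alpha$. The second then reduces to

$$
\alpha\lambda u_1+t\Bigl(\lambda-1+\frac\alpha\delta\Bigr)u_3=0,\qquad
t(\lambda+1)u_1-\frac\alpha2(\lambda-1)u_3=0 .
$$

Setting the determinant to zero shows that both roots of

$$
\Bigl(t^2+\frac{\alpha^2}2\Bigr)\lambda^2+\Bigl(\frac{\alpha t^2}{\delta}-\frac{\alpha^2}2\Bigr)\lambda+t^2\Bigl(\frac\alpha\delta-1\Bigr)=0\tag{10}
$$

are eigenvalues of $\mathscr T$. Their product exceeds one as soon as $t^2(\alpha/\delta-2)>\alpha^2/2$. Hence $\rho(\mathscr T)>1$ for all sufficiently large $t$.

For instance, when $\delta=1$ and $\alpha=t=3$, equation (10) becomes $3\lambda^2+5\lambda+4=0$, whose roots have modulus $2/\sqrt3$.

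## 5 Conclusions

For systems (1) with $H_1,H_2$ positive definite and $B$ of full row rank, one elementary argument proves that both methods of [3] converge on the whole interval $0<\alpha\le2\delta$. The first method in fact converges for all $\alpha>0$. For the second, $(0,2\delta]$ is exactly the set of parameters that guarantee convergence for every such system with the given value of $\delta$.
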